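# PRPO Converges Globally without Convexity or a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In Peer-Referenced Policy Optimization (PRPO), each agent takes a KL-proximal step from a mixture of its peers' policies. The existing convergence theorem needs convex objectives and uniform averaging, so it does not cover the discounted return. We remove both requirements.

Our only condition on the communicators is a persistence level $p>0$. They may be directed, time-varying or disconnected. When the agents share an optimal policy and values are exact, tabular PR-GRPO and PR-PPO reach average suboptimality $\varepsilon$ in $\widetilde O(1/(p\varepsilon))$ rounds. This bound involves no spectral gap, and neither the number of agents nor the number of states. For doubly stochastic communicators the logarithm disappears, and we prove a matching lower bound for PR-GRPO with step sizes at most one.

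We also treat noisy values and conflicting rewards, determine the last iterate up to a time-independent factor, and show that agents learn optimal actions at states they never visit. A convex counterpart contains the original theorem as a special case.

## 1 Introduction

KL-regularized policy optimization is a standard tool for fine-tuning language models. The paper *PRPO: Collaborative Online Policy Learning in Personalized RLHF*, cited below as [PRPO], makes it cooperative by replacing each agent's reference policy with a weighted mean of the agents' policies.

Theorem C.1 of [PRPO] gives the complexity $\widetilde O(LD^2/\varepsilon+M^2D^2/\varepsilon^2)$ for convex, $L$-smooth objectives with gradient second moments at most $M^2$, under uniform averaging. However, the discounted return is not convex, and the experiments also use self-preferred and adaptive communicators. Moreover, the constant $D^2=\max_{x,y}\mathrm{KL}(x\|y)$ is infinite on the simplex. Appendix A of [PRPO] leaves open an analysis under general conditions, including objectives that require cooperation.

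The difficulty is that an agent evaluates *its own policy* but steps from *its reference*. Consensus arguments make the two close by assuming a well-connected network. We use entropy instead. Mixing distinct policies increases entropy, and a proximal step can remove entropy only in proportion to its current loss. The resulting error can therefore be absorbed into the regret.

**Contribution.**

- We prove global convergence on the discounted return, for both directions of the KL penalty and for a class containing every communicator used in the experiments of [PRPO] (Theorem 1).
- We bound the last iterate from both sides. On a fixed strongly connected network, every agent converges geometrically on the union of the agents' reachable states (Theorem 2).
- We extend Theorem C.1 to the same communicators, with a finite $D$ (Theorem 3).
- We show that the dependence $1/(p\varepsilon)$ is sharp. Without persistence, PRPO can remain far from optimal forever on a connected, doubly stochastic network (Theorem 4).

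## 2 Related Work

**Policy Mirror Descent.** For one agent, dimension-free $O(1/K)$ rates are due to Agarwal et al. (2021), Xiao (2022) and Lan (2023). Khodadadian et al. (2021) prove geometric convergence governed by action gaps. The $O(1/K)$ proofs use monotone improvement of the value, *which mixing policies can destroy*.

**Federated Policy Optimization.** The closest result we know is FedNPG (Yang et al., 2023). It mixes log-policies and tracks a global Q-function through a fixed symmetric matrix. With mixing factor $\varsigma<1$, $m$ actions and horizon $H$, its unregularized complexity with exact values is
$$O\left(\frac{\varsigma\sqrt n\,H^{9/2}\log m}{(1-\varsigma)\varepsilon^{3/2}}+\frac{H^2}{\varepsilon}\right).$$
*When an optimal policy is shared, our bound has order $1/\varepsilon$, has no factor $\sqrt n/(1-\varsigma)$, and needs no tracking.* For conflicting rewards the results are incomparable: FedNPG produces one common policy and has a better exponent, while we bound personalized regret without connectivity.

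Labbi et al. (2025) prove global rates, up to a heterogeneity floor, for softmax policy gradient with a server. Woo et al. (2023) show the benefit of collective coverage in server-based Q-learning.

**Distributed Mirror Descent.** Convex guarantees (Shahrampour and Jadbabaie, 2018; Yuan et al., 2018) and recent nonconvex stationarity guarantees (Qiu et al., 2026) control the disagreement between agents. *They require connectivity, and their constants depend on the mixing rate.*

**Averaging Dynamics and Online Learning.** We borrow several ideas. Arithmetic mixing combined with multiplicative updates and positive self-weights appears in social learning (Jadbabaie et al., 2012). Convex potentials weighted by Kolmogorov's absolute probability sequences are used by Touri and Nedić (2014). The statewise reduction to experts is from Even-Dar et al. (2009), and small-loss bounds go back at least to Freund and Schapire (1997). Shifted entropy is standard in online algorithms (Buchbinder et al., 2014). *The new step is to pay for the mismatch between policy and reference with entropy, and to pay for that entropy with regret.*

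## 3 Method

### 3.1 Problem Setup

There are $n$ agents, a finite or countable state space $\mathcal S$, $m\ge2$ actions, a common transition kernel $P$, and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$.

Agent $i$ has an initial distribution $\zeta_i$ and a reward $r_i(s,a)\in[0,1]$. Its value functions are $V_i^\pi,Q_i^\pi$, its optimal ones are $V_i^*,Q_i^*$, and $\Delta_i(s,a)=V_i^*(s)-Q_i^*(s,a)$. In [PRPO] all agents have the same reward, and hence share an optimal policy.

Let $\mathcal S_i$ be the set of states reachable from the support of $\zeta_i$, and let $w_i$ be its indicator. Then
$$w_i(s)\le w_i(s')\quad\text{whenever }P(s'|s,a)>0. \tag{1}$$

### 3.2 Peer-Referenced GRPO and PPO

The initial policies $\pi_i^0$ are fixed, have full support, and may differ. Round $k$ uses a right-stochastic matrix $C^k=(c^k_{ij})$ to form the references
$$\mu_i^k=\sum_jc_{ij}^k\pi_j^k.$$
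Given an estimate $\widehat Q_i^k$ of $Q_i^{\pi_i^k}$, at each $s\in\mathcal S_i$ the distribution $\pi_i^{k+1}(\cdot|s)$ maximizes over $x$ either
$$\eta\langle \widehat Q_i^k(s,\cdot),x\rangle-\mathrm{KL}\big(x\,\|\,\mu_i^k(\cdot|s)\big)\qquad\text{(PR-GRPO)} \tag{2}$$
or
$$\eta\langle \widehat Q_i^k(s,\cdot),x\rangle-\mathrm{KL}\big(\mu_i^k(\cdot|s)\,\|\,x\big)\qquad\text{(PR-PPO)}. \tag{3}$$
Outside $\mathcal S_i$ the agent has no data and sets $\pi_i^{k+1}(\cdot|s)=\mu_i^k(\cdot|s)$.

These are the tabular forms of updates (7) and (4) of [PRPO], without clipping or normalization by the standard deviation. In particular, (2) is its Algorithm (12) with the KL term weighted by the agent's state visitation.

**Assumption 1.** There is a filtration such that $\pi^k$ and $C^k$ are $\mathcal F_k$-measurable. Each entry $\widehat Q_i^k(s,a)$ with $s\in\mathcal S_i$ lies in $[0,H]$. Given $\mathcal F_k$, it has absolute bias at most $b\le H$ and variance at most $\sigma^2$.

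### 3.3 Communicators

**Definition 1.** For $p\in(0,1]$, the communicators are *$p$-persistent* if $C^kC^{k-1}\ge pC^{k-1}$ entrywise for all $k\ge1$. We write $\kappa=(1-p)/p$.

*Example 1 (Uniform and reward-based).* If all rows of $C^{k-1}$ are equal, then $C^kC^{k-1}=C^{k-1}$. Thus $p=1$ and $\kappa=0$.

*Example 2 (Self-preferred).* If $c_{ii}^k\ge p$ for all $i,k$, then $C^k\ge pI$, so the sequence is $p$-persistent. The other weights are arbitrary, and rounds without communication are allowed.

*Example 3 (Similarity-based).* Let $c_{ij}^k\propto\langle\pi_i^k,\pi_j^k\rangle$, computed on a finite reference set of states. Cauchy–Schwarz gives $c_{ii}^k\ge\|\pi_i^k\|_2/\sum_j\|\pi_j^k\|_2\ge1/(n\sqrt m)$, so Example 2 applies.

**Definition 2.** An *influence sequence*, or absolute probability sequence, consists of nonrandom probability vectors $\phi^0,\dots,\phi^K$ with $\phi^k=(C^k)^\top\phi^{k+1}$. We write
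$$\Phi[x_j^k]=\mathbb E\sum_{k=0}^{K-1}\sum_{j=1}^n\phi_j^{k+1}x_j^k,\qquad\text{so that }\Phi[1]=K.$$

Such a sequence is available in three situations.

1. For doubly stochastic matrices, even adaptive ones, take $\phi_j^k=1/n$.
2. For nonrandom matrices, choose any $\phi^K$ and recurse backwards.
3. If all estimation errors are at most $b$, each realized run satisfies Assumption 1 as a deterministic run with $\sigma=0$. Case 2 then applies to that run, however its matrices were chosen.

## 4 Results

### 4.1 Discounted Return

For a comparison policy $u$, put
$$D^2=\max\Big\{1,\ \sup_{j,s}\mathrm{KL}\big(u(\cdot|s)\|\pi_j^0(\cdot|s)\big)\Big\},\qquad \delta=\max_j\sup_{s\in\mathcal S_j}(V_j^*-V_j^u)(s).$$
Uniform initialization gives $D^2\le1+\log m$. In the setting of [PRPO], an optimal $u$ has $\delta=0$.

**Theorem 1.** *Run (2) or (3) under Assumption 1, with $p$-persistent communicators and an influence sequence $\phi$. Suppose that $\delta=0$, or that $\mathcal S_j=\mathcal S$ for all $j$. Let $\Lambda=\log(1+m)$ if $\phi^k$ is constant in $k$, and $\Lambda=\log(1+mK)$ otherwise. If*
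$$\theta:=4\eta H+3\sqrt{\kappa\Lambda\eta H}\le\frac1{10H}, \tag{4}$$
*then, for every state $s$,*
$$\frac1K\Phi\Big[w_j(s)\big(V_j^u-V_j^{\pi_j^k}\big)(s)\Big]\le 8H\Big(\frac{D^2}{\eta K}+\eta\sigma^2+b\Big)+10H\theta\delta. \tag{5}$$

For $b=\delta=0$, take $\eta=\min\{1/(80H^2),\,1/(3600\kappa\Lambda H^3),\,D/(\sigma\sqrt K)\}$. The right side of (5) is then at most $\varepsilon$ after
$$K=O\Big(\frac{D^2(H^3+\kappa\Lambda H^4)}{\varepsilon}+\frac{D^2H^2\sigma^2}{\varepsilon^2}\Big) \tag{6}$$
rounds. The statistical term does not depend on the communicators.

**Personalized objectives.** Let $\delta=0$ and let the matrices be doubly stochastic. Multiply (5) by $\max_i\zeta_i(s)$ and sum over $s$. The suboptimality of the agents' own returns, averaged over agents and rounds, is at most $\sum_s\max_i\zeta_i(s)$ times the right side of (5). This factor equals one for identical initial distributions and never exceeds $n$.

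**Every agent.** Suppose the reward is common and $\mathcal S_j=\mathcal S$. In situations 2 and 3, take $\phi^K$ concentrated on agent $i$. Then (5) bounds the expected suboptimality of the checkpoint $\pi_j^k$ drawn with probability $\phi_j^{k+1}/K$.

Agent $i$ can obtain this checkpoint locally. In round $k$ it stores $\pi_i^k$ with probability $1/(k+1)$. Otherwise it copies the previously stored checkpoint of an agent drawn from row $i$ of $C^k$.

**Conflicting rewards.** For $\delta>0$ and $b=0$, decrease $\eta$ until $H\theta\delta=O(\varepsilon)$. The personalized policies then perform, on average, within $\varepsilon$ of the common policy $u$. This adds $O(D^2H^3\delta/\varepsilon^2+\kappa\Lambda D^2H^4\delta^2/\varepsilon^3)$ to (6).

### 4.2 Last Iterate and Cooperation

**Theorem 2.** *Run (2) with exact values, $\delta=0$ and $p$-persistent communicators. Suppose a positive probability vector $\phi$ satisfies $\phi^\top C^k=\phi^\top$ for all $k$, and that (4) holds with $\Lambda=\log(1+m)$. Fix $s,a$ and put*
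$$\Gamma=\frac{9HD^2}{\min_j\phi_j},\qquad W=\mathrm{diag}\big(e^{-\eta w_j(s)\Delta_j(s,a)}\big)_{j=1}^n.$$
*Then, for all $i$ and $K$,*
$$e^{-\Gamma}\le\frac{\pi_i^K(a|s)}{\big[WC^{K-1}\cdots WC^0\,\pi^0(a|s)\big]_i}\le e^{\Gamma}, \tag{7}$$
*where $\pi^0(a|s)=(\pi_j^0(a|s))_j$. If the reward is common, the following also hold.*

*(a) If $\mathcal S_j=\mathcal S$ for all $j$, then $\|V^*-V^{\pi_i^K}\|_\infty\le H(\Gamma+\log m)/(\eta K)$ for every $i$.*

*(b) If $\mathcal S$ is finite and $C^k=C$ is irreducible, then $V^{\pi_i^K}(s)\to V^*(s)$ geometrically for every $i$ and every $s\in\bigcup_j\mathcal S_j$.*

An isolated agent never changes its policy outside $\mathcal S_i$. Part (b) therefore solves an objective that requires cooperation.

### 4.3 Convex Objectives

Let $\Pi$ be a closed convex subset of the simplex in $\mathbb R^m$. Finite products of simplices are included after rescaling. Algorithm (12) of [PRPO] is
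$$\pi_i^{k+1}=\arg\min_{x\in\Pi}\{\eta\langle g_i^k,x\rangle+\mathrm{KL}(x\|\mu_i^k)\}. \tag{8}$$

**Assumption 2.** Each $f_i$ is convex and $L$-smooth on $\Pi$ in a norm $\|\cdot\|\le\|\cdot\|_1$. With a filtration as in Assumption 1, $\mathbb E[g_i^k|\mathcal F_k]=\nabla f_i(\pi_i^k)$ and $\mathbb E\|g_i^k\|_*^2\le M^2$. The initial points lie in $\Pi$ and have positive entries.

**Theorem 3.** *Run (8) under Assumption 2, with $\eta\le1/(2L)$, $p$-persistent communicators and an influence sequence. For $u\in\Pi$ and $D^2=\max_j\mathrm{KL}(u\|\pi_j^0)$,*
$$\frac1K\Phi[f_j(\mu_j^k)-f_j(u)]\le\frac{3D^2}{\eta K}+2\eta M^2+72\kappa L\log(em)\Big(\frac1K+\eta M\Big).$$

For uniform averaging, $\kappa=0$ and $\mu_j^k=\frac1n\sum_i\pi_i^k$. Jensen's inequality then gives Theorem C.1 of [PRPO], with the KL diameter replaced by the initial divergence.

### 4.4 Lower Bound

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $p,\varepsilon\in(0,1]$ there are two instances, each with five agents, at most five states, three actions, $\gamma=0.9$, a common reward, uniform initial state distributions, exact values, $D^2=O(1)$, and doubly stochastic $p$-persistent communicators. For every $\eta\in(0,1]$, on at least one of them, all iterates $\pi_i^k$ of (2) with $k\le c/(p\varepsilon)$ have suboptimality greater than $\varepsilon$.*

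*On the first instance, every agent remains more than $1$ suboptimal forever if $p\le c\eta$. This also holds for its version with $p=0$.*

For fixed $m,\gamma,D$, this matches the exact-value bound $O((1+\kappa)/\varepsilon)=O(1/(p\varepsilon))$ in (6). It also shows that non-expansiveness, the stability criterion of [PRPO], does not imply convergence.

## A Limitations and Future Work

First, the analysis is tabular and requires value estimates at all reachable state–action pairs. Second, adaptive communicators without a nonrandom influence sequence are covered only through a uniform error bound $b$. Third, we assume no independence between agents and claim no speedup in $n$. Fourth, we have not shown that the powers of $H$, the $\log K$ in $\Lambda$, the factor $1/\min_j\phi_j$, or the $\varepsilon^{-3}$ term for conflicting rewards are necessary. Finally, Theorem 4 does not cover $\eta>1$. As $\eta\to\infty$, the penalty through which the agents communicate vanishes.

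## B On Communicators and Entropy

Throughout this appendix the state is fixed, so policies are positive probability vectors in $\mathbb R^m$. For $0\le\tau\le1/m$, define
$$\Psi(x)=\sum_a(x_a+\tau)\log(x_a+\tau),\qquad h(x,y)=\big\|\sqrt{x+\tau}-\sqrt{y+\tau}\big\|_2.$$
The function $h$ is a metric, and $h^2$ is convex in each argument. The oscillation of $\Psi$ on the simplex is at most $(1+m\tau)\log m\le2\log m$.

The Bregman divergence of $\Psi$ is $B(x,y)=\sum_a(x_a+\tau)\log\frac{x_a+\tau}{y_a+\tau}$. The inequalities $(\sqrt t-1)^2\le t\log t-t+1\le(t-1)^2$ give
$$h^2(x,y)\le B(x,y)\le\sum_a\frac{(x_a-y_a)^2}{y_a}. \tag{9}$$
For $g\ge0$, the inequality $\alpha^2-\beta^2\le2\alpha(\alpha-\beta)$ and Cauchy–Schwarz give
$$\langle x-y,g\rangle\le2h(x,y)\Big(\sum_a(x_a+\tau)g_a^2\Big)^{1/2}. \tag{10}$$

### B.1 Global Scope

This subsection applies to any update rule. For any function $F$, Definition 2 gives the telescoping identity
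$$\Phi\Big[\sum_lc_{jl}^kF(\pi_l^k)-F(\mu_j^k)\Big]=\Phi\big[F(\pi_j^{k+1})-F(\mu_j^k)\big]+\mathbb E\sum_j\big(\phi_j^0F(\pi_j^0)-\phi_j^KF(\pi_j^K)\big). \tag{11}$$
For the convex nonnegative function $F=\mathrm{KL}(u\|\cdot)$, the left side is nonnegative. Hence
$$\Phi\big[\mathrm{KL}(u\|\mu_j^k)-\mathrm{KL}(u\|\pi_j^{k+1})\big]\le D^2. \tag{12}$$
Both relations also hold before taking expectations.

Define
$$J_j^k=2\big(\Psi(\pi_j^{k+1})-\Psi(\mu_j^k)\big)+h^2(\pi_j^{k+1},\mu_j^k),$$
and, for $k\ge1$, let $\nu_j^k=\sum_lc_{jl}^k\mu_l^{k-1}$.

**Lemma 1 (Entropy budget).** *For $k\ge1$ there are probability vectors $\rho_j^k$ with $\nu_j^k=p\mu_j^{k-1}+(1-p)\rho_j^k$. The numbers $q_j^k=(1-p)h(\mu_j^{k-1},\rho_j^k)$, with $q_j^0=0$, satisfy*
$$\Phi[(q_j^k)^2]\le3\kappa\big(4\log m+\Phi[J_j^k]\big).$$

*Proof.* If $p=1$, the stochastic matrices $C^kC^{k-1}\ge C^{k-1}$ must be equal, and the claim is immediate. Otherwise $(C^kC^{k-1}-pC^{k-1})/(1-p)$ is stochastic. Let $\rho^k$ be the image of $\pi^{k-1}$ under this matrix.

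Put $I_j^k=\sum_lc_{jl}^kh^2(\pi_l^k,\mu_j^k)$. For $F=\Psi$, the bracket on the left of (11) equals $\sum_lc_{jl}^kB(\pi_l^k,\mu_j^k)$. Therefore (9) gives
$$\Phi[I_j^k]\le2\log m+\Phi[\Psi(\pi_j^{k+1})-\Psi(\mu_j^k)]. \tag{13}$$

Use the triangle inequality, the inequality $p(1-p)(\alpha+\beta)^2\le p\alpha^2+(1-p)\beta^2$, and convexity of $h^2$:
$$(q_j^k)^2\le\kappa\big[p\,h^2(\mu_j^{k-1},\mu_j^k)+(1-p)h^2(\rho_j^k,\mu_j^k)\big]\le\kappa\sum_{l,t}c_{jl}^kc_{lt}^{k-1}h^2(\pi_t^{k-1},\mu_j^k).$$
The triangle inequality along $\pi_t^{k-1},\mu_l^{k-1},\pi_l^k,\mu_j^k$ bounds the last expression by
$$3\kappa\Big(I_j^k+\sum_lc_{jl}^k\big(I_l^{k-1}+h^2(\pi_l^k,\mu_l^{k-1})\big)\Big).$$
Since $\sum_j\phi_j^{k+1}c_{jl}^k=\phi_l^k$, summation yields
$$\Phi[(q_j^k)^2]\le3\kappa\,\Phi[2I_j^k+h^2(\pi_j^{k+1},\mu_j^k)].$$
Now apply (13). $\square$

### B.2 Local Scope

Consider (2) or (3), and set
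$$\ell_j^k=V_j^*(s)-Q_j^{\pi_j^k}(s,\cdot)\in[0,H]^m,\qquad \lambda_j^k=\langle\mu_j^k,\ell_j^k\rangle.$$

**Lemma 2 (One step).** *Let $\eta H\le1/40$, $\tau>0$, $\Lambda=\log(1+1/\tau)$ and $s\in\mathcal S_j$. Drop the indices $j,k$ and write $\pi^+=\pi_j^{k+1}$. Then*
$$|\pi^+-\mu|\le\tfrac32\eta H\mu\quad\text{entrywise}, \tag{14}$$
$$\mathbb E[\mathrm{KL}(u\|\pi^+)-\mathrm{KL}(u\|\mu)\mid\mathcal F_k]\le\eta\big(\langle u,\ell\rangle-(1-4\eta H)\lambda+3(b+\eta\sigma^2)\big), \tag{15}$$
$$\mathbb E[J\mid\mathcal F_k]\le\eta\Lambda\big(3\lambda+13(b+\eta\sigma^2)\big). \tag{16}$$
*For $s\notin\mathcal S_j$, the three left sides vanish.*

*Proof.* The last claim holds because $\pi^+=\mu$ outside $\mathcal S_j$. For $s\in\mathcal S_j$, let $\widehat\ell=V_j^*(s)-\widehat Q(s,\cdot)$ and define
$$t=\eta(\widehat\ell-\langle\mu,\widehat\ell\rangle),\qquad v=\langle\mu,t^2\rangle,\qquad R=\pi^+/\mu.$$
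Operations on vectors are entrywise. We have $\langle\mu,t\rangle=0$ and $|t|\le\eta H$. Also
$$\mathbb E[v|\mathcal F_k]\le\eta^2\big(\langle\mu,(\ell+b)^2\rangle+\sigma^2\big)\le\eta^2\big(2H(\lambda+b)+\sigma^2\big). \tag{17}$$

We claim that both updates satisfy
$$e^{-t-2v}\le R\le1-t+2t^2. \tag{18}$$
For (2), $R=e^{-t}/Z$ with $1\le Z=\langle\mu,e^{-t}\rangle\le1+v$, which gives (18).

For (3), the optimality condition is $R=1/(Z+t)$ for a scalar $Z$ with $Z+t>0$. Normalization and Jensen's inequality imply $Z\ge1$. Normalization also gives
$$Z=\Big\langle\mu,\frac Z{Z+t}\Big\rangle=1+\Big\langle\mu,\frac{t^2}{Z(Z+t)}\Big\rangle\le1+2v.$$
Thus $1/(1+t+2v)\le R\le1/(1+t)$, which again gives (18).

The remainder $\xi=R-1+t$ therefore satisfies $-2v\le\xi\le2t^2$ and $\langle\mu,\xi\rangle=0$. Consequently
$$|\xi|\le2\eta^2H^2,\qquad\langle\mu,\xi_+\rangle=\langle\mu,\xi_-\rangle\le2v.$$
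This proves (14). It also shows that $\langle\mu,(R-1)^2\rangle\le2v+16\eta^2H^2v\le3v$.

By (18), the change in KL is $-\langle u,\log R\rangle\le\eta\langle u-\mu,\widehat\ell\rangle+2v$. Taking conditional expectations and using (17) proves (15).

For (16), put $z=\log(1+\mu/\tau)\in[0,\Lambda]^m$. This differs from $\nabla\Psi(\mu)$ by a constant vector. By (9) and $\Lambda\ge\log3>1$,
$$J\le2\langle z,\pi^+-\mu\rangle+3B(\pi^+,\mu)\le-2\langle\mu,zt\rangle+4\Lambda v+9v\le-2\langle\mu,zt\rangle+13\Lambda v.$$
Since $\ell\ge0$, each entry of $\mathbb E[-t|\mathcal F_k]$ is at most $\eta(\lambda+2b)$. The vector $z$ is $\mathcal F_k$-measurable. Together with (17) and $26\eta H\le1$, this proves (16). $\square$

## C Convergence

### C.1 Proof of Theorem 1

Choose $\tau=1/m$ if $\phi$ is constant and $\tau=1/(mK)$ otherwise. Then $\Lambda=\log(1+1/\tau)$. By (4), $\theta\le1/10$ and $\eta H\le1/40$.

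Put $d_j^k=V_j^*-V_j^{\pi_j^k}\ge0$, so that $d_j^k(s)=\langle\pi_j^k,\ell_j^k\rangle$ at state $s$. Define
$$G(s)=\Phi[w_j(s)d_j^k(s)],\qquad X(s)=\Phi[w_j(s)\lambda_j^k],\qquad U(s)=\Phi[w_j(s)\langle u,\ell_j^k\rangle],$$
$$\overline G=\sup_sG(s)\le KH,\qquad T=D^2/\eta+K(b+\eta\sigma^2).$$
Note that $H\le\theta T$. We suppress $s$ in Steps 1–3.

**Step 1: regret and entropy of the references.** Equations (12) and (15) give
$$(1-\theta)X\le U+3T. \tag{19}$$
Lemma 1 and (16), with $\log m\le\Lambda$ and $D^2\ge1$, give
$$H\Phi[(q_j^k)^2]\le9\kappa\Lambda\eta H(X+5T)\le\theta^2(X+5T). \tag{20}$$

**Step 2: from references to policies.** Let $g\in[0,H]^m$ and $k\ge1$. We have $\mu_j^{k-1}-\nu_j^k=(1-p)(\mu_j^{k-1}-\rho_j^k)$. So (10), the bound $g^2\le Hg$, and the AM–GM inequality give
$$\langle\mu_j^{k-1}-\nu_j^k,g\rangle\le\theta\big(\langle\mu_j^{k-1},g\rangle+\tau\|g\|_1\big)+H(q_j^k)^2/\theta.$$
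With $\alpha=\frac32\eta H$, inequality (14) implies
$$(1-\alpha)\pi_j^k\le\mu_j^{k-1},\qquad(1-\alpha)\nu_j^k\le\mu_j^k. \tag{21}$$
Because $(1-\theta)(1-\alpha)^2\ge1-2\theta$, we obtain
$$(1-2\theta)\langle\pi_j^k,g\rangle\le\langle\mu_j^k,g\rangle+\theta\tau\|g\|_1+H(q_j^k)^2/\theta.$$
This holds pathwise, so $g=g_j^k$ may be random. Sum it, apply (20), and bound the contribution of $k=0$ by $H\le\theta T$:
$$(1-2\theta)\Phi[\langle\pi_j^k,g_j^k\rangle]\le\Phi[\langle\mu_j^k,g_j^k\rangle]+\theta\big(X+6T+\tau\Phi[\|g_j^k\|_1]\big). \tag{22}$$

**Step 3: a statewise inequality.** We claim that
$$(1-2\theta)G\le(1+\theta)X+\theta(7T+\overline G). \tag{23}$$

If $\tau=1/(mK)$, apply (22) to $g_j^k=w_j\ell_j^k$. Then $\tau\Phi[\|g_j^k\|_1]\le H\le T$, and (23) follows.

If $\phi$ is constant, write $w_j\ell_j^k=w_j\Delta_j+g_j^k$, where
$$g_j^k(a)=\gamma w_j(s)\sum_{s'}P(s'|s,a)d_j^k(s'). \tag{24}$$
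By (1), $\Phi[g_j^k(a)]\le\overline G$ for each $a$. Hence $\tau\Phi[\|g_j^k\|_1]\le\overline G$. Neither $w_j\Delta_j$ nor $\phi$ depends on time, so the first inequality in (21) and a shift of the time index give
$$(1-2\theta)\Phi[w_j\langle\pi_j^k,\Delta_j\rangle]\le H+\Phi[w_j\langle\mu_j^k,\Delta_j\rangle].$$
Adding this to (22) proves (23).

Multiply (23) by $1-2\theta$. Use (19) together with $(1-2\theta)^2\ge1-4\theta$, $(1-2\theta)(1+\theta)\le1-\theta$ and $7\theta\le1$. The result is
$$G(s)-U(s)\le4T+5\theta\overline G\qquad\text{for every }s. \tag{25}$$

**Step 4: Bellman contraction.** Let $P^u$ be the state transition kernel of $u$. The Bellman equation for $V_j^u$ gives
$$d_j^k(s)-\langle u,\ell_j^k\rangle=\big[(I-\gamma P^u)(V_j^u-V_j^{\pi_j^k})\big](s). \tag{26}$$

Suppose first that $\delta=0$. Then $V_j^u=V_j^*$ on the closed set $\mathcal S_j$, so $\langle u,\ell_j^k\rangle=\gamma(P^ud_j^k)(s)$ there. By (1), $U(s)\le\gamma\overline G$. Take the supremum in (25) and use $1-\gamma-5\theta\ge1/(2H)$. This bounds $\overline G$, and (19) then bounds $X$:
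$$\overline G\le8HT,\qquad X(s)\le\frac{(8\gamma H+3)T}{1-\theta}\le9HT. \tag{27}$$
The first bound is (5).

Suppose instead that all $w_j\equiv1$. Put $Y=\Phi[V_j^u-V_j^{\pi_j^k}]$ and $\overline Y=\sup_sY(s)$. By (26), $G-U=(I-\gamma P^u)Y$. Also $\overline G\le\overline Y+K\delta$. Thus (25) implies
$$(1-\gamma-5\theta)\overline Y\le4T+5\theta K\delta.$$
Hence $\overline Y\le8HT+10H\theta K\delta$, which is (5). $\square$

### C.2 Proof of Theorem 2

Treat the run as deterministic, so that $T=D^2/\eta$. With $g_j^k$ from (24), update (2) reads
$$\pi_j^{k+1}(a|s)=W_{jj}\,\mu_j^k(a|s)\,\frac{e^{-\eta g_j^k(a)}}{Z_j^k},\qquad Z_j^k=\langle\mu_j^k,e^{-\eta w_j\ell_j^k}\rangle.$$
By Jensen's inequality, $e^{-\eta w_j\lambda_j^k}\le Z_j^k\le1$. The fraction therefore lies between $\exp(-\eta\max_lg_l^k(a))$ and $\exp(\eta\max_lw_l\lambda_l^k)$.

For nonnegative $x_l^k$ we have $\sum_{k<K}\max_lx_l^k\le\Phi[x_j^k]/\min_j\phi_j$. By (27), both $\eta\Phi[g_j^k(a)]\le\eta\overline G$ and $\eta X$ are at most $9HD^2$. Iterating the entrywise bounds through the nonnegative matrices $WC^k$ proves (7).

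For a common reward we use the identity
$$V^*-V^\pi=(I-\gamma P^\pi)^{-1}\langle\pi,\Delta\rangle. \tag{28}$$

In case (a), $W$ is a multiple of the identity. So (7) gives $\eta K\Delta(s,a)\le\Gamma-\log\pi_i^K(a|s)$. Averaging over $a\sim\pi_i^K(\cdot|s)$ yields $\langle\pi_i^K,\Delta\rangle\le(\Gamma+\log m)/(\eta K)$. Now apply (28).

In case (b), let $s\in\bigcup_j\mathcal S_j$ and $\Delta(s,a)>0$. Then $WC$ is irreducible and substochastic, with some row sum below one. Its spectral radius is therefore below one, and $\pi_i^K(a|s)$ decays geometrically by (7). The union is finite and closed under transitions, so (28) completes the proof. $\square$

### C.3 Proof of Theorem 3

Take $\tau=0$, so that $B=\mathrm{KL}$. The iterates stay positive, because at a point with a zero entry the objective in (8) has derivative $-\infty$ toward $\mu$. Dropping indices, the optimality condition of (8) gives, for all $x\in\Pi$,
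$$\eta\langle g,\pi^+-x\rangle\le\mathrm{KL}(x\|\mu)-\mathrm{KL}(x\|\pi^+)-\mathrm{KL}(\pi^+\|\mu).$$
Put $y=\eta\|g\|_*$. Taking $x=\mu$ and then $x=u$, Pinsker's inequality gives
$$\|\pi^+-\mu\|\le y,\qquad\mathrm{KL}(\pi^+\|\mu)\le y^2/2, \tag{29}$$
$$\eta\langle g,\mu-u\rangle\le\mathrm{KL}(u\|\mu)-\mathrm{KL}(u\|\pi^+)+y^2/2.$$
Convexity and smoothness imply
$$f_j(\mu_j^k)-f_j(u)\le\langle\nabla f_j(\pi_j^k),\mu_j^k-u\rangle+\tfrac L2\|\pi_j^k-\mu_j^k\|^2.$$
By unbiasedness and (12),
$$\Phi[f_j(\mu_j^k)-f_j(u)]\le\frac{D^2}\eta+\frac{K\eta M^2}2+\frac L2\Phi[\|\pi_j^k-\mu_j^k\|^2]. \tag{30}$$

Let $\Lambda_0=\log(em)$. Concavity of $\log^2$ on $[e,\infty)$ gives
$$\sum_a\mu_a\log^2(1/\mu_a)\le\sum_a\mu_a\log^2(e/\mu_a)\le\Lambda_0^2.$$
Moreover, $\Psi(\pi^+)-\Psi(\mu)=\mathrm{KL}(\pi^+\|\mu)+\langle\mu-\pi^+,\log(1/\mu)\rangle$. Therefore (9), (10) and (29) give
$$J\le\tfrac32y^2+2\sqrt2\,\Lambda_0y.$$
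We also always have $J\le2\log m+2=2\Lambda_0$. Using the first bound for $y\le1$ and the second for $y>1$, we get $J\le4\Lambda_0y$. Lemma 1 now yields
$$\Phi[(q_j^k)^2]\le12\kappa\Lambda_0(1+K\eta M).$$

For $k\ge1$, decompose
$$\pi_j^k-\mu_j^k=(\pi_j^k-\mu_j^{k-1})+(\mu_j^{k-1}-\nu_j^k)+\sum_lc_{jl}^k(\mu_l^{k-1}-\pi_l^k).$$
The middle term has norm at most $2q_j^k$, because $\|x-x'\|_1\le2h(x,x')$. The outer terms are controlled by (29), using Jensen's inequality and Definition 2 for the last one. For $k=0$, Pinsker's inequality bounds the squared norm by $8D^2$. Hence
$$\Phi[\|\pi_j^k-\mu_j^k\|^2]\le8D^2+6K\eta^2M^2+144\kappa\Lambda_0(1+K\eta M).$$
Substitute this into (30) and use $\eta L\le1/2$. $\square$

## D Lower Bound Details

We prove Theorem 4 with $\omega_0=e^{-50}/2000$ and $c=e^{-50}\omega_0/40$.

**First instance.** States and agents are indexed by $\mathbb Z_5$. Action $a\in\{-1,0,1\}$ moves from $s$ to $s+a$ and earns $\mathbf 1\{a\ne0\}$. Thus $V^*\equiv10$.

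Let $\psi_j$ be the deterministic policy that plays $0$ at $j$, plays $+1$ at $j+1$ and $j+2$, and plays $-1$ at $j-1$ and $j-2$. Then
$$V^{\psi_j}(s)=10\cdot\mathbf 1\{s\ne j\},\qquad 10-Q^{\psi_j}(s,a)=\mathbf 1\{a=0\}+9\cdot\mathbf 1\{s+a=j\}.$$
Initialize $\pi_j^0$ so that, at each state, each other action has $\omega_0$ times the probability of $\psi_j(s)$. Then $D^2=O(1)$.

Let $z_k$ repeat the pattern $(1,-1,1,-1,0)$, and set
$$\mu_i^k=p\pi_i^k+(1-p)\pi_{i+z_k}^k.$$
These communicators are doubly stochastic with diagonal at least $p$. For $p<1$, their union over a period is strongly connected.

Relabel the policies as $x_j^k=\pi^k_{j-(z_0+\dots+z_{k-1})}$. Update (2) becomes
$$x_j^{k+1}\propto\big((1-p)x_j^k+px_{j-z_k}^k\big)\exp\big(\eta Q^{x_{j-z_k}^k}\big).$$

For $j=0$, the sum of $10-Q^{\psi_{j-z_k}}(s,a)$ over one period is
$$5\cdot\mathbf 1\{a=0\}+9\cdot\mathbf 1\{s+a=0\}+18\cdot\mathbf 1\{s+a=\pm1\}.$$
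Its values are below, with the action of $\psi_0$ in bold.

| | $a=-1$ | $a=0$ | $a=1$ |
|---|---|---|---|
| $s=0$ | 18 | **14** | 18 |
| $s=1$ | 9 | 23 | **0** |
| $s=2$ | 18 | 5 | **0** |

By reflection and rotation, the action $\psi_j(s)$ is favored over a period by a margin of at least $4$, for all $j$ and $s$.

**The trap.** Assume $0\le p\le c\eta$ and $\eta\le1$. For $a\ne\psi_j(s)$, consider the odds
$$\omega^k=\frac{x_j^k(a|s)}{x_j^k(\psi_j(s)|s)}.$$
While all odds are at most $10^{-3}$, we have $(1-p)x_j^k(\psi_j(s)|s)\ge1/4$. Therefore
$$\omega^{k+1}\le(\omega^k+4p)e^{-\eta\beta_k},\qquad\beta_k=Q^{x^k_{j-z_k}}(s,\psi_j(s))-Q^{x^k_{j-z_k}}(s,a)\in[-10,10].$$

Suppose all odds are at most $\omega_0$ at the start of a period. By induction over its five rounds, they stay at most $e^{50}(\omega_0+20p)\le10^{-3}$. Each $x_j^k$ is then within total variation $0.002$ of $\psi_j$ at every state.

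The identity $V^x-V^\psi=(I-\gamma P^x)^{-1}\langle x-\psi,Q^\psi\rangle$ shows that their values, and hence their Q-values, differ by at most $0.002H^2=0.2$. So the sum of $\beta_k$ over the period is at least $4-5\cdot0.4=2$. At the end of the period, all odds are at most
$$e^{-2\eta}\omega_0+20e^{50}p\le(1-\eta/2)\omega_0+\eta\omega_0/2=\omega_0.$$

The bounds therefore hold forever. Under the uniform initial distribution, every agent's return is always at most $8.2$, whereas the optimum is $10$.

**Second instance.** It remains to treat $\eta<p/c$. Use one state, rewards $(1,1-\varepsilon,1-\varepsilon)$, uniform initial policies, and the same communicators. All agents coincide, and their suboptimality at round $k$ is
$$10\varepsilon\,\frac{2e^{-\eta k\varepsilon}}{1+2e^{-\eta k\varepsilon}}.$$
For $k\le c/(p\varepsilon)$ we have $\eta k\varepsilon\le1$, so this exceeds $4\varepsilon$. $\square$
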